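\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bTheta}{\bm{\Theta}}
\newcommand{\hR}{\widehat{\mathcal{R}}}
\newcommand{\bl}{\bar{\ell}}
\DeclareMathOperator{\tri}{tri}

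\title{The rate of Gaussian mixture universality\\ in generalized linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\bx_1,\dots,\bx_n\in\R^p$ come from a mixture whose class-conditional one-dimensional projections lie within distance $\delta$ of those of a Gaussian mixture. Dandi, Stephan, Krzakala, Loureiro and Zdeborov\'a showed that the training error and the free energy of a possibly non-convex generalized linear model are asymptotically the same for the two mixtures, provided that $\delta\to0$, $p\asymp n$ and the data are sub-Gaussian. We determine the rate in this theorem. For $\delta\ge e^{-\sqrt n}$, the two models differ by at most a constant times
\[
\Big(1+\frac pn\Big)\,\frac{(\log\log(1/\delta))^{5/2}}{\sqrt{\log(1/\delta)}},
\]
uniformly in the temperature. An example shows that, for $1\le p/n\le\log(1/\delta)$, this is optimal up to the $\log\log$ factor. Hence no polynomial rate is possible, and universality extends beyond the proportional regime until $p/n$ reaches $(\log(1/\delta))^{1/2-o(1)}$. Our general bound allows any number of classes, a slowly growing number of outputs and discontinuous regularizers, and it replaces sub-Gaussianity by a bound on empirical second moments.
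\end{abstract}

\section{Introduction}

Many exact results in high-dimensional statistics are derived for Gaussian mixture data, see e.g.\ \cite{loureiro}. Universality theorems carry them over to other distributions. For non-convex problems, the basic result is due to Montanari and Saeed \cite{ms}, and its extension to mixtures and to Gibbs sampling is due to Dandi et al.\ \cite[Theorem 1 and Corollary 2]{dandi}. The key hypothesis is a \emph{one-dimensional CLT}: within each class, the projection of the data on any admissible direction is close to a Gaussian.

These theorems are qualitative. They do not say how accurate the CLT must be for the Gaussian mixture to predict the training error to a given precision, nor what happens when $p/n$ diverges. We answer both questions. Write $\delta$ for the error in the CLT and $\lambda=\log(1/\delta)$.

\medskip\noindent The \textbf{main contributions} of this paper are the following.
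\begin{itemize}[wide=1pt,nosep]
\item We prove a non-asymptotic universality theorem, with an absolute constant, that covers minimization and sampling at every temperature (Theorem~\ref{thm:main}). For sub-Gaussian data the error is at most $(1+p/n)\lambda^{-1/2+o(1)}$. The theorem contains the two results of \cite{dandi} just quoted, under weaker assumptions.
\item We construct problems that satisfy the regularity assumptions of \cite{dandi} and have an error of order at least $(p/n)\lambda^{-1/2}$ (Theorem~\ref{thm:lower}). Both the exponent $1/2$ and the linear dependence on $p/n$ are therefore optimal.
\item We deduce finite-size bounds for statistics of the estimator, such as overlaps and the test error (Corollary~\ref{cor:stat}).
\end{itemize}

\paragraph{Related work ---}
Polynomial error bounds are known for designs with additional structure, such as independent entries \cite{korada,hanshen} or random features with a strongly convex objective \cite{hulu}. One-dimensional CLTs for feature maps are proved in \cite{goldt,hulu,ms}. The method of \cite{ms} has been adapted to dependent samples \cite{mallory} and to ellipsoid fitting \cite{bm}, again with asymptotic conclusions. The authors of \cite{bm} name its quantitative sharpening as a central difficulty. Other recent papers describe convex problems in which the CLT fails or holds only after further conditioning \cite{mailiao,wen,yaakoubi,zhang}. We are not aware of an earlier rate, upper or lower, for non-convex problems under the one-dimensional CLT alone.

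Our proof uses several known ideas. The passage from the minimum to a free energy on a net, and the plan of approximating the reciprocal of a one-sample partition function, come from \cite{ms}. Transferring an $L^2$ approximation between two measures, by treating its squared error as a test function, is in the spirit of work on bounded independence \cite{bazzi,braverman}. The control of a spectral multiplier through the wave equation goes back to \cite{cgt}. Quantitative Cram\'er--Wold theorems \cite{bobkov} and the sandwiching polynomials of \cite{ksv} deteriorate too quickly with the number of linear forms to be used here. The new ingredient is an approximate inverse of the partition function whose complexity does not depend on that number (Lemma~\ref{lem:inverse}).

\section{Setting and motivation}\label{sec:set}

Let $c_1,\dots,c_n$ be class variables with values in a standard Borel space and with an arbitrary joint law. Conditionally on them, the columns of $\bX=(\bx_1,\dots,\bx_n)$ are independent, and so are those of $\bG=(\bg_1,\dots,\bg_n)$, with
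\[
\bx_i\sim P_{c_i},\qquad \bg_i\sim\cN(\bmu_{c_i},\bSigma_{c_i}).
\]
Usually $\bmu_c$ and $\bSigma_c$ are the mean and covariance of $P_c$, but we do not require this. For $\bTheta$ in a nonempty Borel set $\cS\subseteq\R^{p\times k}$, the empirical risk is
\[
\hR_n(\bTheta;\bX)=\frac1n\sum_{i=1}^n\ell(\bTheta^\top\bx_i,c_i)+r(\bTheta).
\]
We consider two tasks.
\begin{enumerate}[wide=1pt,nosep]
\item \emph{Minimization.} The training error is $f_\infty(\bX)=\inf_{\bTheta\in\cS}\hR_n(\bTheta;\bX)$.
\item \emph{Sampling.} For a probability measure $\pi$ on $\cS$ and $0<\beta<\infty$, the Gibbs measure is proportional to $e^{-\beta n\hR_n}\,d\pi$. Its free energy is
\[
f_\beta(\bX)=-\frac1{\beta n}\log\int e^{-\beta n\hR_n(\bTheta;\bX)}\,d\pi(\bTheta).
\]
\end{enumerate}

\paragraph{Applications of interest ---}
In \cite{dandi} the labels are $y_i=\eta(\bTheta_\star^\top\bx_i,\varepsilon_i,c_i)$, with $\eta$ Lipschitz. To fit this into our setting, include the noise $\varepsilon_i$ in $c_i$ and append the fixed columns $\bTheta_\star$ to $\bTheta$. Several estimators trained at a common $\beta$, as in ensembling, are handled by stacking their parameters. Since $c_i$ may be a continuous latent variable, the comparison model may also be a conditionally Gaussian one, as in \cite{wen}.

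\paragraph{Universality ---}
Our goal is to bound $\E|f_\beta(\bX)-f_\beta(\bG)|$, where the two data sets share their class variables. This quantity dominates $|\E\Phi(f_\beta(\bX))-\E\Phi(f_\beta(\bG))|$ for every bounded $1$-Lipschitz $\Phi$, which is the comparison made in \cite{ms,dandi}.

\section{Main results}\label{sec:main}

\begin{assump}[Loss, regularization and constraints]\label{as:loss}
The loss is measurable and $\ell(\cdot,c)$ is $1$-Lipschitz on $\R^k$ for every $c$. The function $r:\cS\to\R$ is Borel and bounded below. There is a compact convex set $\cK=-\cK\subset\R^p$ with $\cS\subseteq\cK^k$.
\end{assump}

\begin{assump}[Second moments]\label{as:mom}
We have $\btheta^\top\bSigma_c\btheta\le1$ for all $\btheta\in\cK$ and all $c$. Moreover, for some $M\ge1$,
\[
\E\Gamma(\bX)\le M\quad\text{and}\quad\E\Gamma(\bG)\le M,\qquad\text{where}\quad\Gamma(\bX)=\sup_{\btheta\in\cK}\frac1n\sum_{i=1}^n(\btheta^\top\bx_i)^2 .
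\]
\end{assump}

\begin{assump}[Conditional one-dimensional CLT]\label{as:clt}
For $\bx\sim P_c$ and $\bg\sim\cN(\bmu_c,\bSigma_c)$, let
\[
\delta(c)=\sup_{\btheta\in\cK}\ \sup_{\|\varphi\|_\infty\le1,\ \|\varphi\|_{\rm Lip}\le1}\big|\E\varphi(\btheta^\top\bx)-\E\varphi(\btheta^\top\bg)\big| .
\]
The average error $\delta=\frac1n\sum_i\E\delta(c_i)$ satisfies $\delta\le e^{-\lambda}$, for a given $\lambda\in[3,\sqrt n]$.
\end{assump}

Other bounds on the Lipschitz constant and the variances reduce to these by rescaling $\bTheta$ and $\hR_n$.

\subsection{Universality of mixture models, with a rate}

\begin{theorem}[Free energy and training error]\label{thm:main}
There is an absolute constant $C_0$ such that, under Assumptions~\ref{as:loss}--\ref{as:clt}, for every prior $\pi$ and every $\beta\in(0,\infty]$,
\[
\E\big|f_\beta(\bX)-f_\beta(\bG)\big|\le\epsilon:=C_0\,k^{5/2}\Big(M+\frac pn\Big)\frac{(\log\lambda)^{5/2}}{\sqrt\lambda}.
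\]
If $|\ell|\le1$, the same holds with $|\btheta^\top\bx_i|$ in place of $(\btheta^\top\bx_i)^2$ in the definition of $\Gamma$.
\end{theorem}

\begin{corollary}[Sub-Gaussian data]\label{cor:subg}
Suppose that, in every class and for all $\btheta\in\cK$, the variables $\btheta^\top\bx$ and $\btheta^\top\bg$ have sub-Gaussian norm at most $\sigma$, where $\sigma\ge1$. Then one can take $M=7\sigma^2(1+p/n)$, and so
\[
\epsilon\le 8C_0\,\sigma^2k^{5/2}\Big(1+\frac pn\Big)\frac{(\log\lambda)^{5/2}}{\sqrt\lambda}.
\]
\end{corollary}

This contains Theorem 1 and Corollary 2 of \cite{dandi}. We read those statements with the free energy normalized as above, and with a bounded, convex and symmetric set of directions, as in the argument of \cite{ms} on which they rest. There, $k$, $\sigma$, $p/n$ and the number of classes are bounded, and the CLT is assumed for each fixed $\varphi$. Tightness and the Arzel\`a--Ascoli theorem make the CLT uniform in $\varphi$. Thus $\delta\to0$, and we may take $\lambda=\min\{\log(1/\delta),\sqrt n\}\to\infty$.

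\paragraph{Proof sketch and remarks ---}
The full proof is in Appendix~\ref{app}. Take $k=1$ and aim for an accuracy of about $1/T$.
\begin{enumerate}[wide=1pt,itemsep=0pt]
\item At that cost, we may assume that $\cS$ is finite, that $\beta\le T$, and that the loss is smooth with range $O(T)$. Replacing one sample at a time leads to ratios $Y(\bx)/Z(\bx)$. Here $Y$ and $Z$ are averages of functions of single projections, and $Z$ takes values in $[a,1]$ with $a=e^{-O(T^2)}$.
\item In \cite{ms}, $1/Z$ is approximated by a polynomial in $Z$. A uniform approximation on $[a,1]$ needs a degree of order at least $a^{-1/2}$, which is exponential in $T^2$. We use instead that $\log Z$ is $O(T)$-Lipschitz on Gaussian space. This yields a function $W$, built from Hermite polynomials of degree $O(T^2\log^2T)$, for which $1-ZW$ is small in $L^2$ under the Gaussian law. The estimate has to be carried out in a norm weighted by $Z$, which is where the wave equation enters.
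\item The Fourier coefficients of $(1-ZW)^2$ have total mass $e^{O(T^2\log^3T)}$. If $\lambda\gg T^2\log^3T$, the one-dimensional CLT shows that $1-ZW$ is small under the true law too. We can then replace $Y/Z$ by $YW$ under both laws and use the CLT once more.
\end{enumerate}

\subsection{Convergence of expectations}

Let $h:\cS\to\R$ be bounded and Borel. Write $\langle h\rangle_{\bX}$ for its Gibbs average if $\beta<\infty$, and for its value at any measurably chosen minimizer (assumed to exist) if $\beta=\infty$. Let $q(s)$ be the value of $\E f_\beta(\bG)$ for the regularizer $r+sh$.

\begin{corollary}\label{cor:stat}
Under Assumptions~\ref{as:loss}--\ref{as:clt}, if $\E|\ell(0,c_i)|<\infty$ for all $i$, then for every $s>0$,
\[
\big|\E\langle h\rangle_{\bX}-\E\langle h\rangle_{\bG}\big|\le\frac{2q(0)-q(s)-q(-s)+2\epsilon}{s}.
\]
In particular, if $2q(0)-q(s)-q(-s)\le\kappa s^2$ for all $s>0$, the left side is at most $3\sqrt{\kappa\epsilon}$.
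\end{corollary}

Suppose that $\epsilon\to0$ and that $q$ converges near $0$ to a function differentiable at $0$. Letting $n\to\infty$ and then $s\to0$ gives the single-objective case of \cite[Theorem 4]{dandi}, with no hypothesis on the choice of minimizer. For the test error with i.i.d.\ samples, take $h(\bTheta)=\E\ell(\bTheta^\top\bg_1,c_1)$. Theorem~\ref{thm:main} applied to $\cS=\{\bTheta\}$ shows that this function is uniformly within $\epsilon$ of the true test error.

\subsection{Optimality of the rate}

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $\lambda_0$ with the following property. Let $\lambda_0\le\lambda\le\sqrt n$ and $n\le p\le\lambda n$. There exist a centered law $P$ on $\R^p$ with covariance $\bSigma$, a finite subset $\cS$ of the unit ball, and a nonnegative $1$-Lipschitz loss $\ell:\R\to\R$ such that, for $r=0$, $\cK=\mathrm{conv}(\cS\cup-\cS)$, $\bx\sim P$ and $\bg\sim\cN(0,\bSigma)$:
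\begin{enumerate}[label=(\roman*),nosep]
\item $\btheta^\top\bSigma\btheta\le1$ and $\|\btheta^\top\bx\|_{\psi_2}\le40$ for all $\btheta\in\cK$;
\item $|\E\varphi(\btheta^\top\bx)-\E\varphi(\btheta^\top\bg)|\le e^{-\lambda}$ for all $\|\btheta\|\le1$ and all $1$-Lipschitz $\varphi$;
\item $\displaystyle \E f_\infty(\bG)-\E f_\infty(\bX)\ge\frac1{2500}\cdot\frac pn\cdot\frac1{\sqrt\lambda}$.
\end{enumerate}
\end{theorem}

In this range, the worst-case error for sub-Gaussian data and fixed $k$ is therefore $(p/n)\lambda^{-1/2}$, up to a factor $O((\log\lambda)^{5/2})$. Consider a CLT with polynomial error $\delta=n^{-A}$, for any fixed $A>0$. When $p=n$, the worst-case error is $(\log n)^{-1/2+o(1)}$. Universality holds whenever $p/n\le(\log n)^{\alpha}$ with $\alpha<1/2$, and it can fail when $p/n\asymp\sqrt{\log n}$.

\paragraph{Proof sketch ---}
We take $P$ uniform on a symmetrized population of $pe^{5\lambda}$ Gaussian points. It is well known that all projections of such a population are nearly Gaussian, see e.g.\ \cite{nwr}. The set $\cS$ consists of normalized sums of about $p/\lambda$ population points. Such a sum has a projection of order $\sqrt\lambda$ on its own summands. Under $P$, the minimizer can pick the summands among the training samples, and the loss rewards these large projections. Against fresh Gaussian samples, $\cS$ is too small to do as well.

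\section{Conclusion}

A one-dimensional CLT with error $\delta$ determines the training error and the free energy to an accuracy $(1+p/n)(\log(1/\delta))^{-1/2+o(1)}$, and in general no better. Polynomial rates must therefore come from additional structure. Some questions remain open. Our two bounds differ by a power of $\log\log(1/\delta)$, and we do not claim that the factor $k^{5/2}$ is optimal. The loss in Theorem~\ref{thm:lower} is non-convex and depends on $\lambda$, and its data are only shown to be sub-Gaussian along $\cK$. Faster rates may hold for a fixed loss, for convex problems, or for data that are sub-Gaussian in all directions.

\begin{thebibliography}{99}\small
\bibitem{bm} A.~S. Bandeira and A.~Maillard. Exact threshold for approximate ellipsoid fitting of random points. arXiv:2310.05787.
\bibitem{bazzi} L.~Bazzi. Polylogarithmic independence can fool DNF formulas. \emph{SIAM J. Comput.} 38, 2009.
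\bibitem{bobkov} S.~G. Bobkov and F.~G\"otze. Quantified Cram\'er--Wold continuity theorem for the Kantorovich transport distance. Preprint, 2024.
\bibitem{braverman} M.~Braverman. Polylogarithmic independence fools $AC^0$ circuits. \emph{J. ACM} 57, 2010.
\bibitem{cgt} J.~Cheeger, M.~Gromov and M.~Taylor. Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. \emph{J. Differential Geom.} 17, 1982.
\bibitem{dandi} Y.~Dandi, L.~Stephan, F.~Krzakala, B.~Loureiro and L.~Zdeborov\'a. Universality laws for Gaussian mixtures in generalized linear models. arXiv:2302.08933.
\bibitem{mallory} M.~Esmaili Mallory, K.~H. Huang and M.~Austern. Universality of high-dimensional logistic regression and a novel CGMT under dependence with applications to data augmentation. arXiv:2502.15752.
\bibitem{goldt} S.~Goldt, B.~Loureiro, G.~Reeves, F.~Krzakala, M.~M\'ezard and L.~Zdeborov\'a. The Gaussian equivalence of generative models for learning with shallow neural networks. \emph{MSML}, 2021.
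\bibitem{hanshen} Q.~Han and Y.~Shen. Universality of regularized regression estimators in high dimensions. \emph{Ann. Statist.} 51, 2023.
\bibitem{hulu} H.~Hu and Y.~M. Lu. Universality laws for high-dimensional learning with random features. \emph{IEEE Trans. Inform. Theory} 69, 2023.
\bibitem{janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{ksv} A.~R. Klivans, K.~Stavropoulos and A.~Vasilyan. Sandwiching polynomials for geometric concepts with low intrinsic dimension. arXiv:2602.24178.
\bibitem{korada} S.~B. Korada and A.~Montanari. Applications of the Lindeberg principle in communications and statistical learning. \emph{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem{loureiro} B.~Loureiro, G.~Sicuro, C.~Gerbelot, A.~Pacco, F.~Krzakala and L.~Zdeborov\'a. Learning Gaussian mixtures with generalized linear models: precise asymptotics in high dimensions. \emph{NeurIPS}, 2021.
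\bibitem{mailiao} X.~Mai and Z.~Liao. The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures. arXiv:2410.05609.
\bibitem{ms} A.~Montanari and B.~Saeed. Universality of empirical risk minimization. \emph{COLT}, 2022; arXiv:2202.08832, revised 2026.
\bibitem{nwr} J.~Niles-Weed and P.~Rigollet. Estimation of Wasserstein distances in the spiked transport model. \emph{Bernoulli} 28, 2022.
\bibitem{nualart} D.~Nualart. \emph{The Malliavin Calculus and Related Topics}. Springer, 2nd edition, 2006.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{wen} G.~G. Wen, H.~Hu, Y.~M. Lu, Z.~Fan and T.~Misiakiewicz. When does Gaussian equivalence fail and how to fix it: non-universal behavior of random features with quadratic scaling. arXiv:2512.03325.
\bibitem{yaakoubi} C.~Yaakoubi, C.~Louart, M.~Tiomoko and Z.~Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146.
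\bibitem{zhang} T.~Zhang, C.~Louart, M.~Tiomoko and Z.~Liao. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754.
\end{thebibliography}

\appendix
\section{Proofs of main results}\label{app}

\subsection{Notation}

The letter $C$ denotes absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Hilbert--Schmidt norm of a tensor. The norm on $\mathrm{span}(\cK)$ with unit ball $\cK$ is $\|\cdot\|_{\cK}$. The sub-Gaussian norm is $\|Y\|_{\psi_2}=\inf\{t>0:\E e^{Y^2/t^2}\le2\}$. We let $z\sim\cN(0,I_p)$, write $\|U\|_{L^2}^2=\E\|U(z)\|^2$, and denote by $\sH=-\Delta+z\cdot\nabla$ the Ornstein--Uhlenbeck operator.

\subsection{Standard tools}

The first three facts hold for smooth functions whose derivatives grow at most polynomially, see \cite[Chapter 1]{nualart} and \cite[Chapter 3]{janson}. The last two are in \cite[Chapters 4 and 8]{vershynin}.
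\begin{enumerate}[label=(F\arabic*),itemsep=0pt]
\item\label{F1} Each $F\in L^2$ has an orthogonal Hermite expansion $F=\sum_{d\ge0}F_d$, with $\sH F_d=dF_d$. Moreover $\E[U\,\sH V]=\E[\nabla U\cdot\nabla V]$ and $\nabla^d\sH=(\sH+d)\nabla^d$.
\item\label{F2} $\sH=\nabla^*\nabla$, where $\nabla^*V=z\cdot V-\operatorname{div}V$ satisfies $\|\nabla^*V\|_{L^2}^2\le\|V\|_{L^2}^2+\|\nabla V\|_{L^2}^2$.
\item\label{F3} If $F=\Phi(\xi)$ for a finite family $\xi_i=v_i\cdot z$, then
\[
F_d=\frac1{d!}\sum_{i_1,\dots,i_d}\E[\partial_{i_1}\cdots\partial_{i_d}\Phi(\xi)]\ {:}\xi_{i_1}\cdots\xi_{i_d}{:}\,.
\]
The Wick product ${:}\xi_{i_1}\cdots\xi_{i_d}{:}$ is a sum over the at most $d!$ partial matchings of $\{1,\dots,d\}$. Each term has a factor $-v_{i_s}\cdot v_{i_t}$ for every matched pair $\{s,t\}$ and a factor $\xi_{i_s}$ for every unmatched $s$.
\item\label{F4} For $\eta>0$, the set $\cK$ has an $\eta$-net for $\|\cdot\|_{\cK}$ with at most $(1+2/\eta)^p$ points.
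\item\label{F5} Let $\bw_1,\dots,\bw_N$ be i.i.d.\ $\cN(0,I_p)$, with $N\ge p$. Both
\[
\Big\|\frac1N\sum_j\bw_j\bw_j^\top-I_p\Big\|_{\rm op}\quad\text{and}\quad\sup_{B\text{ half-space}}\Big|\frac1N\#\{j:\bw_j\in B\}-\mathbb P(z\in B)\Big|
\]
have expectation at most $C\sqrt{p/N}$.
\end{enumerate}

\subsection{Weighted approximation on Gaussian space}

\begin{lemma}\label{lem:weighted}
Let $L\ge30$, let $Z:\R^p\to[e^{-L^2},1]$ be smooth, and put $F=1/Z$. Assume that, pointwise,
\[
\|\nabla\log Z\|\le L,\qquad\|\nabla^dF\|\le2\,d!\,L^dF\quad\text{for all }d\ge0.
\]
Then there are an integer $D\in[L^2,CL^2\log^2L]$ and numbers $a_0,\dots,a_D\in[0,1]$ such that
\[
\Big\|1-Z\sum_{d\le D}a_dF_d\Big\|_{L^2}\le15L^{-3}.
\]
\end{lemma}

\begin{proof}
Write $\|U\|_Z=\|ZU\|_{L^2}$, which is equivalent to the $L^2$ norm. Set
\[
j=\lceil3\log L\rceil,\qquad\Omega=10jL,\qquad D=\lceil e\Omega^2\rceil,\qquad a_d=\exp\big(-(d/\Omega^2)^j\big).
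\]

\emph{Step 1: the wave propagator.} We claim that
\begin{equation}\label{eq:wave}
\|\cos(t\sqrt{\sH})U\|_Z\le e^{L|t|}\|U\|_Z\qquad\text{for all }t\in\R.
\end{equation}
By density we may take $U$ to be a polynomial. Let $V_t=\int_0^t\cos(s\sqrt{\sH})U\,ds$. This is a polynomial in $z$, with $\ddot V_t=-\sH V_t$, $V_0=0$ and $\dot V_0=U$. Put $\mathcal E(t)=\|\dot V_t\|_Z^2+\|\nabla V_t\|_Z^2$. By \ref{F1},
\[
\mathcal E'(t)=2\E\big[-\nabla(Z^2\dot V_t)\cdot\nabla V_t+Z^2\nabla\dot V_t\cdot\nabla V_t\big]=-4\E\big[Z^2\,\dot V_t\,\nabla\log Z\cdot\nabla V_t\big].
\]
So $|\mathcal E'|\le2L\mathcal E$. Since $\mathcal E(0)=\|U\|_Z^2$, Gronwall's lemma gives \eqref{eq:wave}.

\emph{Step 2: a spectral multiplier.} The function $\psi(s)=(1-e^{-s^{2j}})/s^{2j}$ is even and entire. Consider the strip $|\operatorname{Im}s|\le1/(2j)$. If $|s|\le1$, the power series gives $|\psi(s)|\le e-1$. If $|s|\ge1$, the angle between $s$ and the real axis is at most $\arcsin(1/(2j))\le\pi/(4j)$. Then $\operatorname{Re}s^{2j}\ge0$ and $|\psi(s)|\le2|s|^{-2}$. Hence $|\psi(s)|\le2\min\{1,|\operatorname{Re}s|^{-2}\}$ on the strip, and this majorant has integral $8$ on each horizontal line.

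Shifting the contour in $\hat\psi(t)=\int\psi(s)e^{-its}ds$ gives $|\hat\psi(t)|\le8e^{-|t|/(2j)}$. By Fourier inversion, $\psi(\sqrt{\sH}/\Omega)=\frac1{2\pi}\int\hat\psi(t)\cos(t\sqrt{\sH}/\Omega)\,dt$. Together with \eqref{eq:wave}, this yields
\begin{equation}\label{eq:mult}
\|\psi(\sqrt{\sH}/\Omega)U\|_Z\le\frac{8}{2\pi}\int_{\R} e^{-|t|/(2j)+|t|/(10j)}\,dt\ \|U\|_Z\le7j\|U\|_Z .
\end{equation}

\emph{Step 3: powers of $\sH$.} We have $Z\,\sH U=\nabla^*(Z\nabla U)+\nabla Z\cdot\nabla U$. By \ref{F2} and $\|\nabla Z\|\le LZ$,
\[
\|\sH U\|_Z\le(1+2L)\|\nabla U\|_Z+\|\nabla^2U\|_Z .
\]
The same holds for tensor-valued $U$, with $\sH$ acting on each component. By \ref{F1},
\[
\|\nabla^d\sH U\|_Z\le\|\nabla^{d+2}U\|_Z+3L\|\nabla^{d+1}U\|_Z+d\|\nabla^dU\|_Z .
\]
By hypothesis, $\|\nabla^dF\|_Z\le2(2jL)^d$ for $d\le2j$. Since $(2jL)^2+3L(2jL)+2j\le12j^2L^2$, induction on $i$ gives
\begin{equation}\label{eq:powers}
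\|\nabla^d\sH^iF\|_Z\le2(2jL)^d(12j^2L^2)^i\qquad\text{whenever }d+2i\le2j .
\end{equation}

\emph{Step 4: conclusion.} By the choice of $a_d$,
\[
F-\sum_{d\ge0}a_dF_d=\psi(\sqrt{\sH}/\Omega)\,\Omega^{-2j}\sH^jF .
\]
By \eqref{eq:mult} and \eqref{eq:powers}, its $\|\cdot\|_Z$ norm is at most $14j(0.12)^j\le14e^{-j}\le14L^{-3}$. For $d>D$ we have $a_d\le\exp(-e^j)\le e^{-L^3}$. As $Z\le1$, orthogonality gives
\[
\Big\|\sum_{d>D}a_dF_d\Big\|_Z\le e^{-L^3}\|F\|_{L^2}\le e^{L^2-L^3}\le L^{-3}.
\]
Adding the two bounds and using $ZF=1$ proves the lemma.
\end{proof}

\subsection{Replacing one sample}

Fix $T\ge3$ and set $L=10k^{3/2}T$. Call $\bl:\R^k\to[0,L]$ \emph{regular} if it is $4T$-periodic in each coordinate and extends to an entire function with
\begin{equation}\label{eq:regular}
|\bl(u+w)-\bl(u)|\le2\|w\|\qquad\text{for }u\in\R^k,\ w\in\mathbb C^k,\ \|w\|\le1/T.
\end{equation}

In this subsection we fix a class $c$, and let $\bx\sim P_c$ and $\bg=\bmu_c+\bSigma_c^{1/2}z$. We also fix a regular $\bl$, a number $b\in[0,T]$, a finite family $(\bTheta_a)_{a\in A}$ in $\cK^k$ and a probability vector $(\nu_a)_{a\in A}$. For $y\in\R^p$ define
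\begin{equation}\label{eq:ZY}
Z(y)=\sum_a\nu_a\,e^{-b\bl(\bTheta_a^\top y)},\qquad Y(y)=\sum_a\nu_a\,\bl(\bTheta_a^\top y)\,e^{-b\bl(\bTheta_a^\top y)}.
\end{equation}

\begin{proposition}\label{prop:swap}
We have
\[
\Big|\E\frac{Y(\bx)}{Z(\bx)}-\E\frac{Y(\bg)}{Z(\bg)}\Big|\le CL^{-2}+e^{CL^2\log^3L}\sqrt{\delta(c)} .
\]
\end{proposition}

The proof uses an algebra of test functions. Let $\|\Phi\|_{\cA}$ be the infimum of $\sum_m|\alpha_m|(1+\|\omega_m\|_{\cK})$ over all countable representations $\Phi(y)=\sum_m\alpha_me^{i\omega_m\cdot y}$ with $\omega_m\in\mathrm{span}(\cK)$. This norm satisfies $\|\Phi\Psi\|_{\cA}\le\|\Phi\|_{\cA}\|\Psi\|_{\cA}$. Each frequency can be written $\omega=t\btheta$ with $t=\|\omega\|_{\cK}$ and $\btheta\in\cK$. The functions $\cos(t\,\cdot)/(1+t)$ and $\sin(t\,\cdot)/(1+t)$ are admissible in the definition of $\delta(c)$. Therefore
\begin{equation}\label{eq:test}
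|\E\Phi(\bx)-\E\Phi(\bg)|\le2\,\delta(c)\,\|\Phi\|_{\cA}.
\end{equation}

\begin{lemma}[Approximate inverse]\label{lem:inverse}
We have $\|Z\|_{\cA},\|Y\|_{\cA}\le e^{CL^2}$. Moreover, there is $W:\R^p\to\R$ such that
\[
\|W\|_{\cA}\le e^{CL^2\log^3L}\qquad\text{and}\qquad\E\big(1-Z(\bg)W(\bg)\big)^2\le CL^{-6}.
\]
\end{lemma}

\begin{proof}
Let $\rho=1/(5\sqrt k\,T)=2k/L$. By \eqref{eq:regular} and $b\le T$, for real $u$ and complex $w$ with $\|w\|_\infty\le\rho$,
\begin{equation}\label{eq:half}
\big|e^{-b(\bl(u+w)-\bl(u))}-1\big|\le e^{2/5}-1\le\tfrac12 .
\end{equation}

\emph{Step 1: the norms of $Z$ and $Y$.} By \eqref{eq:regular} and \eqref{eq:half}, the periodic functions $e^{-b\bl}$ and $\bl e^{-b\bl}$ are bounded by $3L$ when all imaginary parts are at most $\rho$ in absolute value. Shifting contours, their Fourier coefficients at $\omega\in\frac{\pi}{2T}\mathbb Z^k$ are at most $3Le^{-\rho\|\omega\|_1}$. We have $\|\bTheta_a\omega\|_{\cK}\le\|\omega\|_1$, and $1+t\le(2/\rho)e^{\rho t/2}$ for $t\ge0$. Both norms are thus at most
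\[
\frac{6L}\rho\sum_\omega e^{-\rho\|\omega\|_1/2}\le\frac{6L}\rho\Big(1+\frac{8T}{\pi\rho}\Big)^k\le L^{Ck}\le e^{CL^2}.
\]

\emph{Step 2: derivatives of $1/Z$.} Let $(\btheta_i)_{i\in I}$, with $I=A\times\{1,\dots,k\}$, list the columns of all the $\bTheta_a$. For $u=(u_a)_{a\in A}\in\R^I$, put $\mathcal Z(u)=\sum_a\nu_ae^{-b\bl(u_a)}$, so that $Z(y)=\mathcal Z((\btheta_i^\top y)_{i\in I})$.

Give power series in $w\in\mathbb C^I$ the submultiplicative norm $|\sum_\alpha\gamma_\alpha w^\alpha|_*=\sum_\alpha|\gamma_\alpha|L^{-|\alpha|}$. Fix a real $u$. The function $e^{-b(\bl(u_a+w_a)-\bl(u_a))}-1$ depends on $k$ variables and vanishes at $0$. By \eqref{eq:half} and Cauchy's estimates, its coefficients are at most $\frac12\rho^{-|\alpha|}$. Since $\rho L=2k$, its norm is at most
\[
\tfrac12\Big[\big(1-\tfrac1{2k}\big)^{-k}-1\Big]\le\tfrac12 .
\]
Now $\mathcal Z(u+w)/\mathcal Z(u)-1$ is a convex combination of these functions, so it also has norm at most $\frac12$. The Neumann series gives $|\mathcal Z(u)/\mathcal Z(u+w)|_*\le2$. Reading off the terms of degree $d$, we get
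\begin{equation}\label{eq:l1}
\sum_{i_1,\dots,i_d\in I}\big|\partial_{i_1}\cdots\partial_{i_d}(1/\mathcal Z)(u)\big|\le\frac{2\,d!\,L^d}{\mathcal Z(u)}.
\end{equation}

\emph{Step 3: a polynomial inverse.} Write $\btheta_i^\top\bg=\btheta_i^\top\bmu_c+\xi_i$, where $\xi_i=v_i\cdot z$ and $v_i=\bSigma_c^{1/2}\btheta_i$. By Assumption~\ref{as:mom}, $\|v_i\|\le1$. As a function of $z$, $Z(\bg)$ satisfies the hypotheses of Lemma~\ref{lem:weighted}. Indeed it lies in $[e^{-TL},1]$, its logarithm has gradient of norm at most $2b\sqrt k\le L$, and the bounds on $\nabla^dF$ follow from \eqref{eq:l1} and the chain rule.

Let $D$ and $a_d$ be given by that lemma. By \ref{F3} and \eqref{eq:l1}, $\sum_{d\le D}a_dF_d=Q(\xi)$ for a real polynomial $Q$ of degree at most $D$. The absolute values of its coefficients sum to at most
\begin{equation}\label{eq:coef}
\sum_{d\le D}2\,d!\,L^de^{L^2}\le e^{CD\log D}.
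\end{equation}

\emph{Step 4: truncation.} Fix a smooth $4$-periodic function $\tau_1$ with $\tau_1(t)=t$ on $[-1,1]$ and $|\tau_1(t)|\le|t|$ on $\R$. Put $\tau(t)=D\tau_1(t/D)$ and
\[
W(y)=Q\Big(\big(\tau(\btheta_i^\top(y-\bmu_c))\big)_{i\in I}\Big).
\]
The Fourier series of $\tau_1$ shows that each argument of $Q$ has $\cA$-norm at most $CD$. With \eqref{eq:coef}, this gives $\|W\|_{\cA}\le e^{CD\log D}\le e^{CL^2\log^3L}$.

Consider a monomial $\xi_{i_1}\cdots\xi_{i_d}$ with $d\le D$. Replacing each $\xi_i$ by $\tau(\xi_i)$ changes it by at most $2|\xi_{i_1}\cdots\xi_{i_d}|\,\mathbf 1\{\max_s|\xi_{i_s}|>D\}$. By H\"older's inequality and $\|\xi_i\|_{L^q}\le\sqrt q$, this has $L^2$ norm at most $2(4D)^{D/2}(2De^{-D^2/2})^{1/4}$. Hence
\[
\|W(\bg)-Q(\xi)\|_{L^2}\le e^{CD\log D-D^2/8}\le CL^{-3}.
\]
Since $Z\le1$ and $\|1-Z(\bg)Q(\xi)\|_{L^2}\le15L^{-3}$, the lemma follows.
\end{proof}

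\begin{proof}[Proof of Proposition~\ref{prop:swap}]
Let $R=1-ZW$. By Lemma~\ref{lem:inverse}, $\|R^2\|_{\cA}$ and $\|YW\|_{\cA}$ are at most $B=e^{CL^2\log^3L}$. Applying \eqref{eq:test} to both functions,
\[
\E R(\bx)^2\le CL^{-6}+2B\delta(c),\qquad|\E(YW)(\bx)-\E(YW)(\bg)|\le2B\delta(c).
\]
Since $0\le Y/Z\le L$, we have $|Y/Z-YW|=(Y/Z)|R|\le L|R|$ at every point of $\R^p$. The difference to be bounded is therefore at most
\[
2B\delta(c)+L\big(\E R(\bx)^2\big)^{1/2}+L\big(\E R(\bg)^2\big)^{1/2}.
\]
As $\delta(c)\le2$, this proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Subtracting $\ell(0,c)$ from the loss does not change $f_\beta(\bX)-f_\beta(\bG)$, so we assume $\ell(0,c)=0$. Let $T\ge3$ and $L=10k^{3/2}T$. Their values are chosen at the end.

\paragraph{Regularizing the loss}
Let $\tri:\R\to[-T,T]$ be the $1$-Lipschitz, $4T$-periodic triangle wave equal to the identity on $[-T,T]$. We apply it to vectors coordinatewise. It satisfies $|\tri(t)-t|\le2(|t|-T)_+\le t^2/(2T)$. Put $\ell_i(u)=\ell(\tri(u),c_i)$ and
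\[
\bl_i(u)=\sqrt k\,T+\E_\zeta\,\ell_i(u+\zeta/T),\qquad\zeta\sim\cN(0,I_k).
\]
Then $0\le\bl_i\le2\sqrt k\,T\le L$, and
\begin{equation}\label{eq:lossapprox}
\big|\bl_i(u)-\sqrt k\,T-\ell(u,c_i)\big|\le\frac{\sqrt k}T+\frac{\|u\|^2}{2T}.
\end{equation}
The function $\bl_i$ is periodic, and it is entire because it is the Gaussian convolution of a bounded function. For real $w$, a change of variables gives
\[
\nabla\bl_i(u+w)=\E_\zeta\Big[\nabla\ell_i(u+\zeta/T)\,\exp\big(T\,w^\top\zeta-T^2w^\top w/2\big)\Big].
\]
Both sides are entire in $w$, so the identity holds for complex $w$. The right side has norm at most $\exp(T^2\|\operatorname{Im}w\|^2/2)$, which is less than $2$ when $\|w\|\le1/T$. Integrating along the segment from $u$ to $u+w$ gives \eqref{eq:regular}. So $\bl_i$ is regular.

\paragraph{Free energy approximation}
By \ref{F4}, we can partition $\cS$ into nonempty Borel cells $(\cS_a)_{a\in A}$, with $|A|\le(3T)^{pk}$, and choose $\bTheta_a\in\cK^k$ so that $\cS_a\subseteq\bTheta_a+T^{-1}\cK^k$. If $\beta=\infty$, let $r_a=\inf_{\cS_a}r$. If $\beta<\infty$, discard the cells with $\pi(\cS_a)=0$ and let
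\[
r_a=-\frac1{\beta n}\log\int_{\cS_a}e^{-\beta nr}\,d\pi .
\]
These numbers are finite and deterministic. Keeping them fixed, define for $b>0$
\[
E_a(\bX)=\frac1n\sum_i\bl_i(\bTheta_a^\top\bx_i)+r_a,\qquad\phi_b(\bX)=-\frac1{bn}\log\sum_ae^{-bnE_a(\bX)},
\]
and let $\phi_\infty=\min_aE_a$. Replacing $\bTheta\in\cS_a$ by $\bTheta_a$ changes the average loss by at most $\sqrt{k\Gamma(\bX)}/T$. Using \eqref{eq:lossapprox} at $\bTheta_a$, we obtain
\begin{equation}\label{eq:disc}
\big|f_\beta(\bX)+\sqrt k\,T-\phi_\beta(\bX)\big|\le\frac{\sqrt{k\Gamma(\bX)}+\sqrt k+k\Gamma(\bX)/2}T\le\frac{2k(1+\Gamma(\bX))}T .
\end{equation}
Let $b=\min\{\beta,T\}$. If $\beta>T$, both $\phi_\beta$ and $\phi_b$ lie in $[\phi_\infty-\frac{\log|A|}{nT},\phi_\infty]$. So in all cases
\begin{equation}\label{eq:temp}
|\phi_\beta(\bX)-\phi_b(\bX)|\le\frac{pk}n\cdot\frac{\log(3T)}T .
\end{equation}
The same two bounds hold for $\bG$.

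\paragraph{Replacing the samples}
Write $\E'$ for the expectation given $c_1,\dots,c_n$. To compare $\E'\phi_b(\bX)$ with $\E'\phi_b(\bG)$, we may take $\bX$ and $\bG$ conditionally independent. We replace $\bx_i$ by $\bg_i$ for $i=1,\dots,n$ in turn.

At step $i$, condition on all the other columns. As a function of the $i$-th column $y$, and up to a term that does not depend on $y$, the quantity $n\phi_b$ equals
\[
-\frac1b\log\sum_a\nu_ae^{-b\bl_i(\bTheta_a^\top y)}=\frac1b\int_0^b\frac{Y_s(y)}{Z_s(y)}\,ds .
\]
Here $\nu$ is a probability vector determined by the classes and the other columns. The functions $Y_s,Z_s$ are those of \eqref{eq:ZY}, for this $\nu$, the loss $\bl_i$ and the inverse temperature $s\le T$. Proposition~\ref{prop:swap} applies for each $s$. Summing over $i$ and using Jensen's inequality for the square root,
\begin{equation}\label{eq:lind}
\E\big|\E'\phi_b(\bX)-\E'\phi_b(\bG)\big|\le CL^{-2}+e^{CL^2\log^3L}\sqrt\delta .
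\end{equation}
Changing one column changes $\phi_b$ by at most $L/n$. The Efron--Stein inequality then gives
\begin{equation}\label{eq:conc}
\E|\phi_b(\bX)-\E'\phi_b(\bX)|\le L/\sqrt n,
\end{equation}
and likewise for $\bG$.

\paragraph{Choice of parameters}
Combining \eqref{eq:disc}--\eqref{eq:conc}, there is an absolute constant $C_1\ge1$ such that, for every $T\ge3$,
\begin{equation}\label{eq:total}
\E|f_\beta(\bX)-f_\beta(\bG)|\le\frac{Ck}T\Big(M+\frac pn\log(3T)\Big)+\frac{2L}{\sqrt n}+\frac C{L^2}+e^{C_1L^2\log^3L-\lambda/2}.
\end{equation}
Choose
\[
L=\frac{\sqrt\lambda}{2\sqrt{C_1}\,(\log\lambda)^{3/2}},\qquad T=\frac L{10k^{3/2}},\qquad\text{so that}\quad\frac kT=20\sqrt{C_1}\,k^{5/2}\,\frac{(\log\lambda)^{3/2}}{\sqrt\lambda}.
\]
Suppose that $T\ge3$. Then $3T\le L\le\sqrt\lambda$, so the first term of \eqref{eq:total} has the required order. The second is at most $2/\sqrt\lambda$, because $\lambda\le\sqrt n$. The third is at most $Ck/T$. The last is at most $e^{-\lambda/4}$.

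If $T<3$, we use only the Lipschitz property of the loss:
\[
\E|f_\beta(\bX)-f_\beta(\bG)|\le\E\sqrt{k\Gamma(\bX)}+\E\sqrt{k\Gamma(\bG)}\le2\sqrt{kM}\le6kM/T .
\]
This also has the required order, and the first assertion is proved.

\paragraph{Bounded losses}
Suppose that the original loss satisfies $|\ell|\le1$, and let $\Gamma$ be defined with absolute values. The quantity $\Gamma$ was used only in \eqref{eq:disc} and in the case $T<3$. The last term in \eqref{eq:lossapprox} can now be replaced by $2\cdot\mathbf 1\{\|u\|_\infty>T\}\le2\|u\|_1/T$. Passing from $\bTheta$ to $\bTheta_a$ costs at most $k\Gamma/T$. So the left side of \eqref{eq:disc} is at most $3k(1+\Gamma)/T$. If $T<3$, then $|f_\beta(\bX)-f_\beta(\bG)|\le2\le6/T$. The rest of the proof is unchanged. \qed

\subsection{Proofs of Corollaries~\ref{cor:subg} and~\ref{cor:stat}}

\begin{proof}[Proof of Corollary~\ref{cor:subg}]
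By \ref{F4}, $\cK$ has a $\frac12$-net $\cK_0$ with at most $5^p$ points. The supremum of a seminorm over $\cK$ is at most twice its maximum over $\cK_0$. By Jensen's inequality and conditional independence,
\[
\E\Gamma(\bX)\le\frac{4\sigma^2}n\log\sum_{\btheta\in\cK_0}\E\exp\Big(\sigma^{-2}\sum_i(\btheta^\top\bx_i)^2\Big)\le\frac{4\sigma^2}n\log(5^p2^n)\le7\sigma^2\Big(1+\frac pn\Big).
\]
The same computation applies to $\bG$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stat}]
Let $f^s$ denote $f_\beta$ for the regularizer $r+sh$. For either data set and every real $s$, we have $f^s-f^0\le s\langle h\rangle$. For $\beta<\infty$ this is Jensen's inequality. For $\beta=\infty$ it follows by evaluating the perturbed risk at the chosen minimizer. Hence, for $s>0$,
\[
\frac{f^s-f^0}s\le\langle h\rangle\le\frac{f^0-f^{-s}}s .
\]
So $\E\langle h\rangle_{\bG}$ lies in the interval $[(q(s)-q(0))/s,\ (q(0)-q(-s))/s]$. By Theorem~\ref{thm:main}, $\E\langle h\rangle_{\bX}$ lies within $2\epsilon/s$ of this interval. This proves the first claim. For the second, minimize $\kappa s+2\epsilon/s$ over $s$.
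\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

All estimates below hold once $\lambda_0$ is large enough. Set
\[
t=40\sqrt\lambda,\qquad m=\lfloor p/t^2\rfloor,\qquad N=\lceil pe^{5\lambda}\rceil .
\]
Since $\lambda^2\le n\le p\le\lambda n$, we have $\lambda/1600\le p/t^2\le n/1600$. Therefore
\begin{equation}\label{eq:m}
1\le m\le n/2,\qquad t^2\le p/m\le1.21\,t^2\le2000\lambda .
\end{equation}
Draw $\bw_1,\dots,\bw_N$ i.i.d.\ from $\cN(0,I_p)$. Let $P$ be the law of $\pm\bw_j$, with a uniform sign and a uniform index $j$. It is centered, with covariance $\bSigma=\frac1N\sum_j\bw_j\bw_j^\top$. We shall fix a suitable realization of the $\bw_j$.

\paragraph{The one-dimensional CLT}
By Markov's inequality, with probability at least $1/2$ both quantities in \ref{F5} are at most $\eta=Ce^{-5\lambda/2}\le1$. Work on this event, where $\|\bSigma\|_{\rm op}\le2$, and let $\|\btheta\|\le1$.

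The distribution functions of $\btheta^\top\bx$ and of $\cN(0,\|\btheta\|^2)$ differ by at most $\eta$, and the second moments are at most $2$ and $1$. The Wasserstein-$1$ distance is the integral of the absolute difference of the distribution functions. By Chebyshev's inequality it is at most $2R\eta+3/R$ for every $R>0$, hence at most $5\sqrt\eta$. The distance from $\cN(0,\|\btheta\|^2)$ to $\cN(0,\btheta^\top\bSigma\btheta)$ is at most $\sqrt\eta$. As $6\sqrt\eta\le e^{-\lambda}$, property (ii) holds on this event.

\paragraph{The constraint set}
For $J\subset\{1,\dots,N\}$ with $|J|=m$, let
\[
\btheta_J=\frac1{2\sqrt{mp}}\sum_{j\in J}\bw_j .
\]
Call $J$ \emph{good} if
\begin{enumerate}[label=(\alph*),nosep]
\item $0.9\le4\|\btheta_J\|^2\le1.1$;
\item $\frac1N\sum_{j=1}^N\exp\big((\btheta_J^\top\bw_j)^2/1600\big)\le2$;
\item $\btheta_J^\top\bw_j\ge3t/8$ for at least $m/2$ indices $j\in J$.
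\end{enumerate}
We show that a fixed $J$ is good with probability at least $0.99$.

The variable $4p\|\btheta_J\|^2$ has the $\chi^2_p$ law, so (a) fails with probability at most $0.001$. Condition on a value of $\btheta_J$ that satisfies (a). For $j\notin J$, the variable $\btheta_J^\top\bw_j$ is a centered Gaussian with variance at most $0.275$. For $j\in J$, the vector $\bw_j-\frac1m\sum_{l\in J}\bw_l$ is independent of $\btheta_J$. So $\btheta_J^\top\bw_j$ is Gaussian, with variance at most $0.275$ and mean
\[
a=2\|\btheta_J\|^2\sqrt{p/m}\in[0.45\,t,\ 0.605\,t].
\]

A term of (b) with $j\notin J$ has conditional mean at most $(1-0.55/1600)^{-1/2}\le1+1/1600$. By $(u+v)^2\le2u^2+2v^2$, a term with $j\in J$ has conditional mean at most $2e^{2a^2/1600}\le2e^\lambda$. Also $m/N\le e^{-5\lambda}$. The average in (b) is always at least $1$, and its conditional mean is at most $1+1/1600+2e^{-4\lambda}\le1.001$. By Markov's inequality, (b) fails with probability at most $0.001$.

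Finally, $a-3t/8\ge0.075\,t=3\sqrt\lambda$. Each $j\in J$ thus violates the inequality in (c) with probability at most $e^{-\lambda}$. By Markov's inequality, (c) fails with probability at most $2e^{-\lambda}\le0.001$. This proves the claim.

One more use of Markov's inequality shows that, with probability at least $0.9$, at least $90\%$ of the sets $J$ are good. Fix a realization of the $\bw_j$ for which this holds together with the event of the previous paragraph. Put $\cS=\{\btheta_J:J\text{ good}\}$. By (a), (b) and $\|\bSigma\|_{\rm op}\le2$, the two bounds in (i) hold on $\cS$. They extend to $\cK$ by the triangle inequality.

\paragraph{The loss}
Let $\chi(u)=\min\{(|u|-t/4)_+,\,t/8\}$ and $\ell=t/8-\chi$. This loss is nonnegative and $1$-Lipschitz, and
\[
f_\infty(\bX)=\frac t8-\frac{V(\bX)}n,\qquad V(\bX)=\max_{\btheta\in\cS}\sum_{i=1}^n\chi(\btheta^\top\bx_i)\ge0 .
\]

\paragraph{The true data}
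Write $\bx_i=\pm\bw_{j_i}$, with i.i.d.\ uniform indices $j_i$. The expected number of $i$ for which $j_i$ repeats an earlier index is at most $n^2/N\le ne^{-5\lambda}$. So with probability at least $0.99$ there are at least $n/2\ge m$ distinct indices. Given this, the set $J$ of the first $m$ distinct indices is uniform by symmetry, and it is good with probability at least $0.9$. For a good $J$, property (c) gives $V(\bX)\ge\frac m2\cdot\frac t8$. Hence
\begin{equation}\label{eq:VX}
\E V(\bX)\ge0.89\,mt/16\ge0.055\,mt .
\end{equation}

\paragraph{The Gaussian data}
By \eqref{eq:m}, $|\cS|\le(eN/m)^m\le e^{6\lambda m}$. For $\btheta\in\cS$, the events $\{|\btheta^\top\bg_i|>t/4\}$ are independent, and each has probability at most $2e^{-t^2/32}=2e^{-50\lambda}$. By the Chernoff bound and $n/m\le2000\lambda$, the probability that at least $m/4$ of them occur is at most
\[
\Big(\frac{8en}m\,e^{-50\lambda}\Big)^{m/4}\le e^{-10\lambda m}.
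\]
A union bound over $\cS$, together with $0\le\chi\le t/8$, gives
\begin{equation}\label{eq:VG}
\E V(\bG)\le\frac t8\Big(\frac m4+ne^{-4\lambda m}\Big)\le0.033\,mt .
\end{equation}
By \eqref{eq:VX}, \eqref{eq:VG} and \eqref{eq:m},
\[
\E f_\infty(\bG)-\E f_\infty(\bX)\ge\frac{0.02\,mt}n\ge\frac{0.02\,p}{1.21\,tn}\ge\frac p{2500\,n\sqrt\lambda},
\]
which is (iii). \qed

\end{document}
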